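\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title{Uncomputable data-rate limits for polynomial maps\\ in the remote state estimation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
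Restoration entropy is the channel capacity above which a dynamical system can be observed remotely with an error proportional to the initial one. Kawan, Hafstein and Giesl bound it from above by optimizing over Riemannian metrics $\rme^{r(x)}p$, where $r$ is a polynomial of degree at most $d$. We show that neither this method nor any other admits a general computable convergence rate, even for discrete-time polynomial systems. We construct a polynomial map of $\R^{56}$ with rational coefficients, injective and with invertible derivative on a compact forward-invariant set, whose restoration entropy is uncomputable. The error of every computable sequence of upper bounds for it eventually exceeds every computable monotone null sequence. We also construct one-parameter polynomial families in which the metrics $\rme^{r(x)}p$ certify a small entropy on one side of a critical parameter, while the degree needed grows faster than every computable function as that parameter is approached.
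\end{abstract}

\section{Introduction}

When sensor data reach an observer through a digital link, the capacity of the link has to be matched to the instability of the plant. If the estimation error must stay within a constant multiple of its initial value, the critical capacity is the \emph{restoration entropy} of Matveev and Pogromsky \cite{MP}. One attraction of this quantity is that it appears much more accessible to computation than topological entropy. This paper asks how accessible it is.

Consider the system
\begin{equation*}
  x(t+1)=\phi(x(t)),\qquad x(0)\in K,
\end{equation*}
where $\phi:\R^n\to\R^n$ is of class $C^1$ and $K$ is compact, forward-invariant and equal to the closure of its interior. Assume that $\rmD\phi$ is invertible on $K$. For a Riemannian metric $P$ on $K$, let $\alpha_i^P(x)$ be the singular values of $P(\phi(x))^{1/2}\rmD\phi(x)P(x)^{-1/2}$. Kawan, Matveev and Pogromsky \cite{KPM} proved that
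\begin{equation}\label{eq_metric}
  h_{\res}(\phi,K)=\inf_P\Sigma(P),\qquad
  \Sigma(P):=\max_{x\in K}\sum_{i=1}^n\max\{0,\log_2\alpha_i^P(x)\}.
\end{equation}
Kawan, Hafstein and Giesl \cite{KHG} showed that $\Sigma$ is geodesically convex, and gave a subgradient algorithm for the finite-dimensional problem
\begin{equation*}
  J_d^*(\phi,K):=\inf\bigl\{\Sigma(\rme^{r}p): p\text{ positive definite},\ r\text{ a polynomial},\ \deg r\le d\bigr\}.
\end{equation*}
In their examples, degrees up to three give good bounds, and in two cases the known value is reproduced to at least ten digits. This suggests two improvements: a rule that tells the user which degree to take, and an extension of the method that delivers $h_{\res}$ to a prescribed accuracy. We prove that both are impossible in general, already for polynomial maps with rational coefficients that satisfy all the assumptions above.

Our first result, Theorem \ref{thm_family}, concerns the degree. Given a small $\ep>0$ and a large $B$, we construct a polynomial family $\phi_c$, $c\in[\frac12,1]$, on a fixed set $K\subset\R^{55}$, and an uncomputable number $\beta$, such that
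\begin{equation*}
  h_{\res}(\phi_c,K)>B\quad\text{for }c\le\beta,\qquad
  \lim_{d\to\infty}J_d^*(\phi_c,K)<\ep\quad\text{for }c>\beta.
\end{equation*}
For $c>\beta$, the method of \cite{KHG} therefore finds the entropy to within $\ep$ at some finite degree. However, the degree it needs merely to get below $B$ outgrows every computable function as $c\downarrow\beta$.

Our second result, Theorem \ref{thm_single}, applies to all algorithms. It provides a single polynomial map of $\R^{56}$ whose restoration entropy $h$ is uncomputable. More precisely, if an algorithm outputs upper bounds $h_1,h_2,\ldots$, then $h_k-h$ eventually exceeds any given computable monotone null sequence, such as one of order $1/\log\log\log k$. There is no limit on the time spent on $h_k$. Since a computable sequence of upper bounds converging to $h_{\res}$ always exists for such maps, convergence without a rate is the best general guarantee.

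The difficulty is that a fixed polynomial on a compact set cannot round or branch exactly. We get around this with a state variable $\eta$ which acts as a small parameter. A nonuniformly hyperbolic cocycle forces $\eta$ to become arbitrarily small along every orbit, although its mean value can be positive. While $\eta$ is small, linear resonators single out the integers up to $1/\eta$, and a Diophantine equation is tested on them. A suitable solution permanently switches off an unstable direction.

Section \ref{sec_prelim} collects the tools. The variable $\eta$ is constructed in Section \ref{sec_small} and the test in Section \ref{sec_test}. Section \ref{sec_examples} contains the two theorems, and Section \ref{sec_future} lists open questions.

\subsection{Relations to other work}

The algorithm of \cite{KHG} was developed further in \cite{Lea}. Anikushin and Romanov \cite{AR} optimize over general smooth families of metrics. For ODEs, Parker and Goluskin \cite{PG} obtain convergent sum-of-squares bounds on sums of Lyapunov exponents. Theorem \ref{thm_single} applies to any method of this kind that produces rigorous upper bounds for the restoration entropy of polynomial maps. Boche, B\"ock and Deppe \cite{BBD} study algorithmic obstructions to remote estimation of linear plants, where the obstruction comes from a noisy channel. Here the channel is noiseless.

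The closest negative results known to us are the following. Koiran \cite{Koi} proved that the topological entropy of piecewise affine maps is uncomputable. Polynomial ODEs can simulate Turing machines on $\R^n$ \cite{GCB} and, after a time change, on spheres \cite{CMP}. Korda \cite{Kor} recently proved that Lyapunov stability of polynomial vector fields is undecidable, and Shevchenko, Liu and Liu \cite{SLL} proved the same for global asymptotic stability of homogeneous fields. Exponential lower bounds for polynomial Lyapunov certificates appear in \cite{ZZG}. These results do not cover polynomial maps: a polynomial has no pieces, the time-one map of a polynomial field is in general transcendental, and a map cannot be slowed down by a time change. Our results also exclude approximation, and not only the decision of an exact threshold.

We borrow three ideas. The cocycle in Section \ref{sec_small} is Herman's \cite{Her}. Replacing a Diophantine equation by a real inequality with a penalty for non-integrality goes back to Richardson \cite{Ric}. Lemma \ref{lem_slow} is a form of a standard argument from algorithmic randomness, see \cite{DH}.

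\section{Preliminaries}\label{sec_prelim}

\subsection{Notation and definitions}

We write $\log=\log_2$, $a^+=\max\{0,a\}$ and $\Z_+=\{0,1,\ldots\}$, and we identify $\C$ with $\R^2$. A polynomial in complex variables means a polynomial in their real and imaginary parts. A prime on a state variable denotes its value at the next time step. Measures are invariant Borel probability measures. An orbit is \emph{complete} if it is defined for all $t\in\Z$. For a continuous self-map of a compact set and any measure, almost every point lies on a complete orbit.

\begin{definition}
A pair $(\phi,K)$ is \emph{admissible} if $\phi$ is a polynomial map, $K$ is a product of nondegenerate compact intervals and of closed discs and annuli centered at $0$, all with rational endpoints and radii, $\phi(K)\subset K$, and $\phi$ is injective with invertible derivative on $K$. It is \emph{rational} if $\phi$ has rational coefficients.
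\end{definition}

Admissible pairs satisfy the assumptions of \cite{KHG}.

\subsection{Restoration entropy}

With $\alpha_i$ denoting ordinary singular values, we have (see \cite{MP} and \cite[Sec.~1]{KHG})
\begin{equation}\label{eq_sv}
  h_{\res}(\phi,K)=\inf_{t\ge1}\frac1t\max_{x\in K}\sum_{i=1}^n\bigl(\log\alpha_i(\rmD\phi^t(x))\bigr)^+.
\end{equation}
The sums form a continuous subadditive cocycle. The variational principle for such cocycles \cite[App.~A]{Mor} yields
\begin{equation}\label{eq_var}
  h_{\res}(\phi,K)=\sup_{\mu\text{ ergodic}}\Lambda(\phi,\mu),
\end{equation}
where $\Lambda(\phi,\mu)$ is the sum of the positive Lyapunov exponents of $\mu$, to base $2$ and with multiplicities. All our maps have block triangular derivatives. We use the standard fact that the Lyapunov exponents are then those of the diagonal blocks.

\subsection{Computability}

A sequence of reals $(h_k)$ is \emph{computable} if one algorithm approximates each $h_k$ to any requested accuracy. A real number is \emph{upper semicomputable} if it is the infimum of such a sequence, or equivalently the limit of a computable nonincreasing sequence of rationals. By \eqref{eq_sv}, the restoration entropy of a rational admissible pair is upper semicomputable.

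\begin{definition}
A real number $h$ is \emph{slow} if it is upper semicomputable and the following holds. For every computable sequence of reals $h_k\ge h$ and every computable nonincreasing sequence of positive rationals $\ep_k\to0$, we have $h_k-h>\ep_k$ for all sufficiently large $k$.
\end{definition}

Taking $h_k=h$ shows that a slow number is not computable.

Let $\Omega\in(0,1)$ be Chaitin's halting probability. We need two of its properties \cite[Ch.~6]{DH}. It is the limit of a computable increasing sequence of rationals $\Omega_i$. It also passes every Solovay test: given a computable sequence of rational open intervals with summable lengths, $\Omega$ lies in only finitely many of them.

\begin{lemma}\label{lem_slow}
If $a$ is upper semicomputable, then $h=a-\Omega$ is slow.
\end{lemma}

\begin{proof}
Let $a_i\downarrow a$ be a computable sequence of rationals, so that $a_i-\Omega_i\downarrow h$. Let $h_k$ and $\ep_k$ be as in the definition. For $j\ge1$, compute the least $k_j$ with $\ep_{k_j}<2^{-j-1}$, and then search for an index $i=i(j)$ with
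\begin{equation*}
  a_i-\Omega_i<\min_{k\le k_j}h_k+2^{-j}.
\end{equation*}
Suppose that $h_k-h\le\ep_k$ and $2^{-j-1}\le\ep_k<2^{-j}$. Then $k<k_j$, and hence
\begin{equation*}
  0\le\Omega-\Omega_{i(j)}\le a_{i(j)}-\Omega_{i(j)}-h<2^{1-j}.
\end{equation*}
By the Solovay property this holds for only finitely many $j$. Each $j$ corresponds to finitely many $k$.
\end{proof}

From now on,
\begin{equation*}
  \beta:=2^{-\Omega}\in(\tfrac12,1).
\end{equation*}
Since $\beta$ is upper semicomputable, the set of $(k_1,k_2)\in\Z_+^2$ with $k_1>\beta k_2$ is computably enumerable. By the Davis--Putnam--Robinson--Matiyasevich theorem, every computably enumerable subset of $\Z_+$ is Diophantine, and nine unknowns suffice \cite{Jon}. Composing with Cantor's pairing polynomial, we obtain an integer polynomial $Q$ in $s:=11$ variables such that, for $k_1,k_2\in\Z_+$,
\begin{equation}\label{eq_dioph}
  k_1>\beta k_2\quad\Longleftrightarrow\quad Q(k_1,\ldots,k_s)=0\ \text{ for some }k_3,\ldots,k_s\in\Z_+.
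\end{equation}
With $\Delta:=\deg Q\ge1$, we fix the integers
\begin{equation*}
  b:=\Delta+s+3,\quad q:=2b+2,\quad q_0:=q,\quad q_j:=3qj\ \ (1\le j\le s),\quad M:=q_s+1,\quad m:=2M+1.
\end{equation*}

\section{A small parameter generated by the dynamics}\label{sec_small}

Fix $\ep\in(0,1]$ and a positive rational $\delta<\ep/560$. Put
\begin{equation*}
  \A:=\{z\in\C:1-\delta\le|z|\le1+\delta\},\qquad N(z):=\tfrac15z(7-2|z|^2).
\end{equation*}
On the larger annulus $\bigl||z|-1\bigr|\le3\delta$, the map $N$ preserves arguments and fixes the unit circle, and its radial derivative $(7-6|z|^2)/5$ lies in $(0,\frac13)$. There, $N$ is therefore injective with invertible derivative, and
\begin{equation}\label{eq_N}
  \bigl||N(z)|-1\bigr|\le\tfrac13\bigl||z|-1\bigr|,\qquad\|\rmD N(z)\|\le1+3\delta.
\end{equation}

\subsection{The driving system}

With $\zeta:=(3+4\rmi)/5$ and $\kappa:=\delta/2$, consider
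\begin{equation}\label{eq_driver}
  z'=N(\zeta z),\qquad v'=N\bigl(z(v+\kappa\bar v)\bigr).
\end{equation}
By \eqref{eq_N}, this maps $\A^2$ into itself.

\begin{lemma}\label{lem_driver}
There are $\vartheta>0$ and a real polynomial $g(v)$ with rational coefficients and $|g|\le1$ on $\A$ such that:
\begin{enumerate}
\item[(i)] Some orbit of \eqref{eq_driver} satisfies $\liminf_{T\to\infty}\frac1T\sum_{t<T}g(v(t))\ge\vartheta$.
\item[(ii)] Every nonempty compact forward-invariant subset of $\A^2$ carries a measure $\mu$ with $\int g\,\rmd\mu<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $\zeta$ is not an algebraic integer, so $z\mapsto\zeta z$ is an irrational rotation of the unit circle. Over this rotation, consider the $\mathrm{SL}(2,\R)$-cocycle
\begin{equation*}
  A(z)v:=(1-\kappa^2)^{-1/2}z(v+\kappa\bar v),\qquad A_t(z):=A(\zeta^{t-1}z)\cdots A(z).
\end{equation*}
Here $A(z)$ is the matrix $\mathrm{diag}(a,a^{-1})$, $a^2=(1+\kappa)/(1-\kappa)$, followed by the rotation through $\arg z$. By Herman's inequality \cite{Her}, the top Lyapunov exponent satisfies $\chi\ge\log\frac{a+a^{-1}}2>0$.

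Let $\ell(v):=\log(|A(1)v|/|v|)$. Since $N$ preserves arguments, the Birkhoff sums of $\ell$ along an orbit with $|z|=1$ are $\log(|A_t(z)v|/|v|)$. Every measure of \eqref{eq_driver} projects to Lebesgue measure on $|z|=1$. By Oseledets' theorem, every ergodic measure thus gives $\ell$ the mean $\chi$ or $-\chi$, and along some orbit the averages of $\ell$ tend to $\chi$.

Suppose that a nonempty compact forward-invariant set carries no ergodic measure with mean $-\chi$. Then all its measures have mean $\chi$, so the averages of $\ell$ converge to $\chi$ uniformly on it. By minimality of the rotation, the set contains a point over every $z$ with $|z|=1$. Hence $\|A_t(z)\|\ge2^{\chi t/2}$ for all such $z$ and all large $t$. An $\mathrm{SL}(2,\R)$-cocycle with uniform exponential growth has a continuous invariant line field \cite{Yoc}. This is a map $E:\mathrm S^1\to\R\mathrm P^1$ with $E(\zeta z)=A(z)E(z)$. Comparing degrees gives $\deg E=\deg E+2$, a contradiction.

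It remains to put $\vartheta:=\chi/(4\|\ell\|_\infty)\le\frac14$ and to choose $g$ within $\vartheta$ of $\ell/(2\|\ell\|_\infty)$ on $\A$.
\end{proof}

\subsection{The slow variable}

We add a variable $\eta\in[0,\eta_0]$ with
\begin{equation}\label{eq_eta}
  \eta'=\eta+\eta^m\bigl(\eta_0g(v)-\eta\bigr).
\end{equation}
The constants in $O(\cdot)$ below depend only on $Q$, $\delta$ and $g$. The rational number $\eta_0>0$ is taken small enough for the finitely many estimates in this section and the next. In particular, $[0,\eta_0]$ is forward-invariant, and $\eta'=0$ if and only if $\eta=0$.

\begin{lemma}\label{lem_eta}
The system \eqref{eq_driver}, \eqref{eq_eta} has the following properties.
\begin{enumerate}
\item[(i)] If $\eta(0)=u>0$ on a complete orbit, then $\eta(t)=u(1+O(u^M))$ for $|t|\le u^{-M}$.
\item[(ii)] Some orbit satisfies $\liminf_{T\to\infty}\frac1T\sum_{t<T}\eta(t)>0$.
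\item[(iii)] Every orbit satisfies $\inf_{t\ge0}\eta(t)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\eta>0$, let $\Phi(\eta):=\eta^{1-m}/(m-1)$. Convexity and Taylor's formula give
\begin{equation}\label{eq_queue}
  \Phi(\eta')-\Phi(\eta)=\eta-\eta_0g(v)+\mathcal R,\qquad0\le\mathcal R=O(\eta_0^2).
\end{equation}

(i) The right-hand side has modulus at most $1$. Hence $(\eta(t)/u)^{1-m}=1+O(|t|u^{m-1})$, and $m-1=2M$.

(ii) Sum \eqref{eq_queue} along the orbit from Lemma \ref{lem_driver}(i), with $\eta(0)=\eta_0$. As $\Phi\ge0$, the lower limit of the averages of $\eta$ is at least $\vartheta\eta_0-O(\eta_0^2)>0$.

(iii) Otherwise, $\Phi$ is bounded on the closure of the orbit. By \eqref{eq_queue}, the Birkhoff sums of $-g$ are then uniformly bounded above on the projection of this closure to $\A^2$. This contradicts Lemma \ref{lem_driver}(ii).
\end{proof}

\section{Testing a Diophantine equation by resonance}\label{sec_test}

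\subsection{Detection of integers}

For real $|x|\le1$, the polynomial $R(x):=1+\rmi x-x^2$ satisfies
\begin{equation*}
  1-x^2\le|R(x)|\le1,\qquad R(x)=\rme^{\rmi x}+O(x^2),\qquad\arg R(x)=x+O(|x|^3).
\end{equation*}
We add variables $o_0,\ldots,o_s$ in the annulus $1-\delta\le|o|\le1$, and $S,Z_1,\ldots,Z_s$ in the closed unit disc, with
\begin{align}
  o_j'&=N\bigl(R(\eta^{q_j})\,o_j\bigr),&&0\le j\le s,\label{eq_osc}\\
  S'&=(1-\eta)\,o_0S+\eta,\label{eq_comb}\\
  Z_j'&=(1-\eta^{q+b})\,R\bigl(\eta^{q-1}(\re o_j)^2\bigr)Z_j+\eta^{q+b}S,&&1\le j\le s.\label{eq_res}
\end{align}
These domains are forward-invariant. Equations \eqref{eq_driver}, \eqref{eq_eta} and \eqref{eq_osc}--\eqref{eq_res} thus define a polynomial map $f$ of a product set $X\subset\R^{4s+9}=\R^{53}$ into itself. For $\eta>0$, we put
\begin{equation*}
  \nu_j:=(\re o_j)^2/\eta\in[0,1/\eta],\qquad\nu:=(\nu_1,\ldots,\nu_s).
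\end{equation*}
The oscillator $o_0$ has frequency about $\eta^q$, and $S$ is a signal containing its harmonics. The resonator $Z_j$ is tuned to $\nu_j$ times this frequency, so it responds only if $\nu_j$ is nearly an integer.

\begin{lemma}\label{lem_resonance}
At every time on a complete orbit of $f$ with $\eta>0$, and for $1\le j\le s$:
\begin{enumerate}
\item[(i)] $\dist(\nu_j,\Z_+)\,|Z_j|\le\eta^{b-1}$.
\item[(ii)] If $\dist(\nu_j,\Z_+)\le\eta^b$, then $|Z_j|\ge\eta/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to consider time $0$. Write
\begin{equation*}
  u:=\eta(0),\quad\omega:=u^q,\quad\gamma:=u^{q+b},\quad T:=\lceil u^{-q-b-1}\rceil,\quad\nu_*:=\nu_j(0).
\end{equation*}
Since $3T\le u^{-M}$, Lemma \ref{lem_eta}(i) applies on $[-3T,u^{-M}]$. The quantities $3^{-T}$, $(1-u)^T$ and $(1-\gamma)^T$ are at most $\rme^{-1/u}$, and are absorbed in the error terms.

\emph{The oscillators.} By \eqref{eq_N}, we have $1-|o_i'|\le\frac13(1-|o_i|+\eta^{2q_i})$. Hence, for $0\le i\le s$ and $-2T\le t\le u^{-M}$,
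\begin{equation}\label{eq_phase}
  |o_i(t)|=1+O(u^{2q_i}),\qquad\arg\frac{o_i(t+1)}{o_i(t)}=u^{q_i}\bigl(1+O(u^{2q})\bigr).
\end{equation}
We have $Tu^{3q}=O(\omega)$. With $\theta_t:=\arg o_0(0)+\omega t$, it follows that on $[-2T,0]$,
\begin{equation*}
  o_0(t)=\rme^{\rmi\theta_t}+O(\omega),\qquad o_j(t)=o_j(0)+O(\omega).
\end{equation*}

\emph{The signal.} Let $a_l:=u(1-u)^l$, so that $\sum_{l\ge0}a_l=1$, and put
\begin{equation*}
  S_*(t):=\frac{u}{1-(1-u)\rme^{\rmi\theta_t}}=\sum_{l\ge0}a_l\rme^{\rmi l\theta_t}.
\end{equation*}
Then $S_*(t)=(1-u)\rme^{\rmi\theta_t}S_*(t)+u$ and $|S_*(t+1)-S_*(t)|\le\omega/u$. By \eqref{eq_comb},
\begin{equation*}
  |S(t+1)-S_*(t+1)|\le(1-u)|S(t)-S_*(t)|+O(\omega/u),\qquad-2T\le t<0.
\end{equation*}
Therefore $S-S_*=O(\omega/u^2)=O(u^{2b})$ on $[-T,0]$.

\emph{The resonator.} On $[-T,0]$, the argument of $R$ in \eqref{eq_res} is $\omega\nu_*+O(u^{2q-1})$, and $\omega\nu_*\le u^{q-1}$. The value of $R$ is thus $\rme^{\rmi\omega\nu_*}+O(u^{2q-2})$. As $u^{2q-2}=\gamma u^b$, we obtain
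\begin{equation*}
  Z_j(t+1)=(1-\gamma)\rme^{\rmi\omega\nu_*}Z_j(t)+\gamma S_*(t)+O(\gamma u^b).
\end{equation*}
Without the error term, this recursion has the solution
\begin{equation*}
  Z_*(t):=\sum_{l\ge0}a_lH_l\rme^{\rmi l\theta_t},\qquad
  H_l:=\frac{\gamma}{\rme^{\rmi\omega l}-(1-\gamma)\rme^{\rmi\omega\nu_*}},\qquad|H_l|\le1.
\end{equation*}
The recursion contracts by the factor $1-\gamma$, so $Z_j(0)=Z_*(0)+O(u^b)$.

The terms with $l>u^{-2}$ contribute $O(u^b)$ to $Z_*(0)$. For $l\le u^{-2}$ we have $\omega|l-\nu_*|\le1$. The denominator of $H_l$ then has modulus at least $|\sin(\omega(l-\nu_*))|\ge\frac12\omega|l-\nu_*|$, whence
\begin{equation}\label{eq_H}
  |l-\nu_*|\,|H_l|\le2u^b.
\end{equation}
Since $\dist(\nu_*,\Z_+)\le\frac12$, this gives $\dist(\nu_*,\Z_+)|Z_j(0)|=O(u^b)$, and (i) follows.

Now let $|\nu_*-k|\le u^b$ with $k\in\Z_+$. The denominator of $H_k$ has modulus at most $\omega u^b+\gamma=2\gamma$, so $|H_k|\ge\frac12$. Moreover, $k\le1/u+1$ implies $a_k\ge u/3$. By \eqref{eq_H}, all other terms together contribute $O(u^b)$. Hence $|Z_j(0)|\ge u/6-O(u^b)\ge u/8$.
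\end{proof}

The oscillators $o_1,\ldots,o_s$ have widely separated frequencies. As a consequence, $\nu$ passes slowly by every integer point.

\begin{lemma}\label{lem_sweep}
Let $\eta(0)=u>0$ on a complete orbit of $f$, and let $k\in\Z_+^s$ with $\max_jk_j\le1/u$. Then $[0,u^{-M}]$ contains at least $u^{-2q}$ consecutive times at which $|\nu_j-k_j|\le\eta^b$ for all $j$.
\end{lemma}

\begin{proof}
Let $I_j$ be the arc of radius $u^{b+2}$ around $\arccos\sqrt{uk_j}$. If $t\in[0,u^{-M}]$ and $\arg o_j(t)\in I_j$, then \eqref{eq_phase} and Lemma \ref{lem_eta}(i) give $\nu_j(t)=k_j+O(u^{b+1})$. Thus $|\nu_j-k_j|\le\eta^b$ at such a time.

By \eqref{eq_phase}, $\arg o_j$ advances by between $\frac12u^{q_j}$ and $2u^{q_j}$ in each step. Every subinterval of $[0,u^{-M}]$ of length $14u^{-q_j}$ therefore contains an interval of length $\frac12u^{b+2-q_j}$ during which $\arg o_j\in I_j$. We apply this for $j=s,s-1,\ldots,1$, each time inside the interval just found. This is possible because $M=q_s+1$ and $q_j-q_{j-1}=3q>b+2$ for $j\ge2$. The last interval has length $\frac12u^{b+2-3q}>u^{-2q}+1$.
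\end{proof}

\subsection{The test polynomial}

For a parameter $c\in[\frac12,1]$, define
\begin{equation*}
  G_c:=c\nu_2-\nu_1-\eta^{-2}Q(\nu)^2-\eta,\qquad
  F_c:=\eta^{2\Delta+3}\Bigl(G_c\prod_{j=1}^s|Z_j|^2-2\eta^{2s+1}\Bigr).
\end{equation*}
The factor $\eta^{2\Delta+2}$ clears all denominators. Hence $F_c$ is a polynomial with rational coefficients in $c$ and the state, and $F_c=O(\eta)$ on $X$. It is nondecreasing in $c$, because $\nu_2\ge0$.

\begin{proposition}\label{prop_test}
Consider a complete orbit of $f$ with $\eta>0$.
\begin{enumerate}
\item[(i)] If $c\le\beta$, then $F_c\le-\eta^{q-4}$ at all times.
\item[(ii)] If $c>\beta$, then there is a finite interval $I$ of nonnegative times on which $F_c\ge0$ and for which $\sum_{t\in I}\eta(t)^q>1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $q-4=2\Delta+2s+4$, we have to show that $G_c\prod_j|Z_j|^2\le\eta^{2s+1}$. Note that $G_c\le1/\eta$ and $|Z_j|\le1$. If $\dist(\nu_j,\Z_+)>\eta^{\Delta+1}$ for some $j$, then $|Z_j|\le\eta^{s+1}$ by Lemma \ref{lem_resonance}(i), and we are done.

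Otherwise, there is $k\in\Z_+^s$ with $|\nu_j-k_j|\le\eta^{\Delta+1}$ for all $j$. Between $\nu$ and $k$, the gradient of $Q$ is $O(\eta^{1-\Delta})$, so $|Q(\nu)-Q(k)|\le\frac12$. If $Q(k)\ne0$, then $G_c\le\eta^{-1}-\frac14\eta^{-2}<0$. If $Q(k)=0$, then $ck_2-k_1<0$ by \eqref{eq_dioph}, and $G_c\le2\eta^2-\eta<0$.

(ii) By \eqref{eq_dioph}, $Q$ has a zero $k\in\Z_+^s$ with $ck_2-k_1>0$. By Lemma \ref{lem_eta}(iii), there are nonnegative times at which $\eta$ has an arbitrarily small value $u$. Apply Lemma \ref{lem_sweep} from such a time, and let $I$ be the resulting interval. As $u\to0$, we have $G_c\to ck_2-k_1$ uniformly on $I$, since $b\ge2$. By Lemma \ref{lem_resonance}(ii), $\prod_j|Z_j|^2\ge(\eta/8)^{2s}$ on $I$. For small $u$, it follows that $F_c>0$ on $I$ and $\sum_{t\in I}\eta(t)^q\ge\frac12u^{-q}>1$.
\end{proof}

\subsection{Recording the outcome}

We add a variable $w\in[-1,1]$ with
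\begin{equation}\label{eq_w}
  w'=w-w(1-w^2)F_c-\eta^q(1+w).
\end{equation}
Its derivative $\partial w'/\partial w=1+(3w^2-1)F_c-\eta^q$ lies in $[1-\delta,1+\delta]$. The points $-1$, $0$ and $1$ are sent to $-1$, $-\eta^q$ and $1-2\eta^q$. Hence $[-1,1]$ and $[-1,0]$ are forward-invariant.

Let $f_c$ be the resulting map of $Y:=X\times[-1,1]$. We call an ergodic measure of $f_c$ \emph{active} if $\eta>0$ and $w\ge\frac34$ almost everywhere. We call it \emph{passive} if it is carried by $\{\eta=0\}\cup\{w\le\frac14\}$.

\begin{lemma}\label{lem_latch}
There is $\bar\eta>0$, independent of $c$, such that the following holds.
\begin{enumerate}
\item[(i)] If $c>\beta$, then every ergodic measure of $f_c$ is passive.
\item[(ii)] If $c\le\beta$, then every ergodic measure of $f_c$ is active or passive, and some active measure satisfies $\int\eta\,\rmd\mu=\bar\eta$. For every active measure, the exponent of the $w$-block is nonpositive.
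\item[(iii)] Let $\varphi(\eta,w)$ be continuous, and nonincreasing in $w$ for $w\ge\frac34$. For every active measure $\mu$ of $f_c$, there is an active measure $\tilde\mu$ of $f_\beta$ with the same marginal on $X$ and $\int\varphi\,\rmd\tilde\mu\ge\int\varphi\,\rmd\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an ergodic measure, either $\eta=0$ almost everywhere and the measure is passive, or Proposition \ref{prop_test} applies to almost every orbit. We only consider orbits of the latter kind.

(i) On the interval $I$ from Proposition \ref{prop_test}(ii), we have $w'\le w-\eta^q$ as long as $w\ge0$. The orbit thus enters $\{w\le0\}$ and stays there. By Poincar\'e recurrence, $\{w>0\}$ is a null set.

(ii) For $w\in[\frac14,\frac34]$, Proposition \ref{prop_test}(i) gives $w'\ge w+\frac15\eta^{q-4}-2\eta^q>w$. Since $w'$ is increasing in $w$, the condition $w\ge\frac34$ is preserved. The function $\min\{\max\{w,\frac14\},\frac34\}$ is therefore nondecreasing along orbits, and it increases strictly when $w\in[\frac14,\frac34)$. By invariance and ergodicity, either $w<\frac14$ almost everywhere or $w\ge\frac34$ almost everywhere. In the second case $0<\partial w'/\partial w\le1$, which proves the statement on the exponent.

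By Lemma \ref{lem_eta}(ii) and ergodic decomposition, $f$ has an ergodic measure $\mu_*$ with $\bar\eta:=\int\eta\,\rmd\mu_*>0$. Start $f_c$ at a $\mu_*$-typical point with $w=1$, and take a limit of the empirical measures. This limit is carried by $\{w\ge\frac34\}$ and has marginal $\mu_*$. The same holds for almost all of its ergodic components, because $\mu_*$ is ergodic.

(iii) By (i), $c\le\beta$. Start $f_c$ and $f_\beta$ at the same $\mu$-typical point, and denote the last coordinates by $w(t)$ and $\tilde w(t)$. For $w\in[0,1]$, the right-hand side of \eqref{eq_w} is increasing in $w$ and nonincreasing in $c$. By induction and the proof of (ii), $\frac34\le\tilde w(t)\le w(t)$ for all $t\ge0$. A limit of the empirical measures of the $f_\beta$-orbit thus has the same marginal as $\mu$, is carried by $\{w\ge\frac34\}$, and gives $\varphi$ a mean of at least $\int\varphi\,\rmd\mu$. One of its ergodic components has the same three properties.
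\end{proof}

\section{The examples}\label{sec_examples}

Fix an integer $B\ge1$ and an integer $L\ge(B+3)/\bar\eta$. By the Weierstrass theorem in $C^1$, there is a polynomial $W$ with rational coefficients which is positive on $[-1,1]$, at most $(1+\eta_0)^{-L}$ on $[-1,\frac14]$, and decreasing and at least $1$ on $[\frac34,1]$. Put
\begin{equation*}
  \rho(\eta,w):=\tfrac12+\tfrac12\bigl((1+\eta)^L-1\bigr)W(w)\ \ge\ \tfrac12.
\end{equation*}
Then $\rho\le1$ on $\{\eta=0\}\cup\{w\le\frac14\}$. For $w\ge\frac34$, the function $\rho$ is nonincreasing in $w$ and satisfies $\log\rho\ge L\eta-1$. By Lemma \ref{lem_latch}(ii), for each $c\le\beta$ there is an active measure $\mu$ of $f_c$ with
\begin{equation}\label{eq_large}
  \int\log(c\rho)\,\rmd\mu\ge L\bar\eta-2\ge B+1.
\end{equation}

Let $\sigma(\xi):=\int_0^\xi(1-x^2/2)^l\,\rmd x$, with $l\in\N$ so large that $\sigma(1)\max_Y\rho\le1$. On $[-1,1]$, the derivative of $\sigma$ lies in $(0,1]$, and it equals $1$ at $\xi=0$. We define
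\begin{equation}\label{eq_phi}
  \phi_c(y,\xi):=\bigl(f_c(y),\,c\rho(\eta,w)\sigma(\xi)\bigr),\qquad(y,\xi)\in K:=Y\times[-1,1]\subset\R^{55}.
\end{equation}

Order the variables as $z,v,\eta,o_0,\ldots,o_s,S,Z_1,\ldots,Z_s,w,\xi$. The update of each variable involves only itself and earlier ones. With the earlier ones fixed, it is an injective self-map of its domain with invertible derivative. Hence $(\phi_c,K)$ is admissible and $\rmD\phi_c$ is block lower triangular. By \eqref{eq_N} and the smallness of $\eta_0$,
\begin{equation}\label{eq_blocks}
  \text{every diagonal block other than the $\xi$-block has norm at most }1+5\delta.
\end{equation}
The $\xi$-block lies in $(0,c\rho]$, and it equals $c\rho$ on the invariant set $\{\xi=0\}$.

\subsection{A family with no computable degree bound}

\begin{theorem}\label{thm_family}
For every $\ep\in(0,1]$ and every integer $B\ge1$, there is a family of admissible pairs $(\phi_c,K)$ in $\R^{55}$, $c\in[\frac12,1]$, which is polynomial with rational coefficients jointly in $c$ and the state, such that with $\beta=2^{-\Omega}$:
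\begin{enumerate}
\item[(i)] If $c\le\beta$, then $h_{\res}(\phi_c,K)\ge B+1$.
\item[(ii)] If $c>\beta$, then $h_{\res}(\phi_c,K)\le J_d^*(\phi_c,K)<\ep$ for some $d$.
\item[(iii)] For every computable function $d:\N\to\N$ and all sufficiently large $k$,
\begin{equation*}
  J^*_{d(k)}(\phi_c,K)\ge B\quad\text{for all }c\in(\beta,\beta+1/k].
\end{equation*}
\end{enumerate}
In particular, no algorithm decides for rational $c$ whether $h_{\res}(\phi_c,K)<\ep$ or $h_{\res}(\phi_c,K)>B$, although one of the two always holds.
\end{theorem}

\begin{proof}
(i) Place the measure from \eqref{eq_large} on $\{\xi=0\}$ and use \eqref{eq_var}.

(ii) Let $\varphi:=(\log(c\rho))^+$. By Lemma \ref{lem_latch}(i), $\varphi$ has mean zero for every measure of $f_c$. Its Birkhoff sums $\varphi_t$ therefore satisfy $\varphi_T/T\le\delta/2$ on $Y$ for some $T$. The continuous function $V_0:=\frac1T\sum_{t=0}^{T-1}\varphi_t$ satisfies $\varphi+V_0\circ f_c-V_0=\varphi_T/T$. Approximating $V_0$ uniformly, we obtain a polynomial $V$ with
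\begin{equation*}
  \varphi+V\circ f_c-V\le\delta\quad\text{on }Y.
\end{equation*}
Let $p$ be the diagonal matrix equal to $\tau^{2i}I$ on the $i$-th block. Conjugation by $p^{1/2}$ multiplies the $(i,j)$ block of $\rmD\phi_c$ by $\tau^{i-j}$. For small $\tau>0$, \eqref{eq_blocks} thus gives
\begin{equation*}
  \|p^{1/2}\,\rmD\phi_c\,p^{-1/2}\|\le(1+6\delta)2^{\varphi}\quad\text{on }K.
\end{equation*}
For $P:=\rme^{2\ln(2)V}p$, it follows that $\log\alpha_i^P\le\log(1+6\delta)+\delta\le10\delta$ for all $i$. Hence $\Sigma(P)\le550\delta<\ep$, and \eqref{eq_metric} completes the proof of (ii).

(iii) The condition $\Sigma(\rme^rp)<B$ is not semialgebraic, so we first relax it. Choose a polynomial $U(c,\eta,w)$ with rational coefficients and $|U-\log(c\rho)|\le\frac14$ on the domain of these variables. Let $E_d$ be the set of $c\in[\frac12,1]$ for which some real polynomial $V$ of degree at most $d$ satisfies
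\begin{equation}\label{eq_relax}
  U+V\circ f_c-V\le B+\tfrac14\quad\text{on }Y.
\end{equation}

Suppose that $\Sigma(\rme^rp)<B$ for $\phi_c$, with $\deg r\le d$. At $\xi=0$, the number $c\rho$ is an eigenvalue of $\rmD\phi_c$. Therefore $\|p^{1/2}\,\rmD\phi_c\,p^{-1/2}\|\ge c\rho$ there, whatever $p$ is. It follows that \eqref{eq_relax} holds with $V:=r(\cdot,0)/(2\ln2)$. Thus
\begin{equation}\label{eq_impl}
  J_d^*(\phi_c,K)<B\quad\Longrightarrow\quad c\in E_d.
\end{equation}
On the other hand, integrating \eqref{eq_relax} against the measure in \eqref{eq_large} shows that $E_d\subset(\beta,1]$.

The set $E_d$ is defined by a first-order formula over the ordered field $\R$ with rational coefficients, and this formula can be written down from $d$. By effective quantifier elimination \cite{BPR}, the numbers $c_d:=\inf(E_d\cup\{1\})\ge\beta$ form a computable sequence. By Lemma \ref{lem_slow}, $\log\beta=-\Omega$ is slow. Hence $\log c_{d(k)}-\log\beta>3/k$ for all large $k$. As $\log$ is $3$-Lipschitz on $[\frac12,1]$, we get $c_{d(k)}>\beta+1/k$, and (iii) follows from \eqref{eq_impl}.

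An algorithm as in the last assertion would compute $\beta$ by bisection, which is impossible.
\end{proof}

\subsection{A single map with uncomputable restoration entropy}

\begin{theorem}\label{thm_single}
There is a rational admissible pair $(\psi,\hat K)$ in $\R^{56}$ such that $h_{\res}(\psi,\hat K)$ is slow. In particular, $h_{\res}(\psi,\hat K)$ is not computable.
\end{theorem}

\begin{proof}
We turn the parameter into a state variable. On $\hat K:=[\frac12,1]\times K$, let
\begin{equation*}
  \psi_i(c,y,\xi):=\bigl(c,\ f_c(y),\ c^i\rho(\eta,w)\sigma(\xi)\bigr),\qquad i=0,1.
\end{equation*}
As for \eqref{eq_phi}, both pairs $(\psi_i,\hat K)$ are rational and admissible, and both satisfy \eqref{eq_blocks}. We claim that
\begin{equation}\label{eq_shift}
  h_{\res}(\psi_1,\hat K)=h_{\res}(\psi_0,\hat K)-\Omega.
\end{equation}

An ergodic measure of $\psi_i$ has constant $c$ and projects to an ergodic measure $\mu$ of $f_c$. The exponent of its $\xi$-block is at most $\int\log(c^i\rho)\,\rmd\mu$. Equality holds for the lift of $\mu$ to $\{\xi=0\}$. By \eqref{eq_var},
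\begin{equation*}
  h_{\res}(\psi_i,\hat K)=\sup_{c,\mu}\Bigl[\Lambda(f_c,\mu)+\Bigl(i\log c+\int\log\rho\,\rmd\mu\Bigr)^+\Bigr].
\end{equation*}
We have $\Lambda(f_c,\mu)<1$ by \eqref{eq_blocks}, while the supremum is at least $2$ by \eqref{eq_large}. Pairs $(c,\mu)$ for which the expression in round brackets is nonpositive can thus be ignored. They include all pairs with $\mu$ passive.

By Lemma \ref{lem_latch}(i) and (ii), the remaining pairs have $c\le\beta$ and $\mu$ active. For active $\mu$ we have $\Lambda(f_c,\mu)=\Lambda(f,\mu_X)$, where $\mu_X$ is the marginal on $X$. Consequently,
\begin{equation*}
  h_{\res}(\psi_i,\hat K)=\sup_{c\le\beta}\ \sup_{\mu\text{ active for }f_c}\Bigl[\Lambda(f,\mu_X)+\int\log\rho\,\rmd\mu+i\log c\Bigr].
\end{equation*}
Lemma \ref{lem_latch}(iii) with $\varphi=\log\rho$ shows that, for both values of $i$, the outer supremum is attained at $c=\beta$. The two entropies therefore differ by $\log\beta=-\Omega$, which proves \eqref{eq_shift}.

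By \eqref{eq_sv}, $h_{\res}(\psi_0,\hat K)$ is upper semicomputable. Lemma \ref{lem_slow} now gives the assertion for $\psi:=\psi_1$.
\end{proof}

For instance, let an algorithm produce metrics $P_1,P_2,\ldots$ on $\hat K$, each given by a program that evaluates it to any accuracy. They need not be conformal, and they need not come from a convex problem. The numbers $\Sigma(P_k)$ form a computable sequence of upper bounds for $h_{\res}(\psi,\hat K)$. Hence $\Sigma(P_k)-h_{\res}(\psi,\hat K)$ eventually exceeds every computable nonincreasing null sequence of rationals.

\section{Conclusions and future work}\label{sec_future}

For rational polynomial maps, restoration entropy can be approached effectively from above, as in \eqref{eq_sv} or by optimizing metrics. We have shown that, in general, this cannot be supplemented by a computable rate, by a stopping rule, or by a computable sequence of lower bounds converging to the entropy. For the conformal metrics of \cite{KHG}, there is no computable choice of the degree, even on systems where these metrics are known to come within $\ep$ of the entropy. The following questions remain open.
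\begin{itemize}
\item Our maps have dimension $55$ or $56$ and very large degree, and the results say nothing about a specific low-dimensional system such as the H\'enon map. What is the least dimension in which a rational polynomial map can have uncomputable restoration entropy?
\item We do not claim that $J_d^*(\psi,\hat K)$ converges to $h_{\res}(\psi,\hat K)$. Is there a single rational polynomial map for which the conformal bounds converge to the entropy and the entropy is slow?
\item Identity \eqref{eq_shift} prescribes a difference of two entropies. Is every nonnegative upper semicomputable number itself the restoration entropy of a rational admissible pair?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AR} M.~Anikushin and A.~Romanov, \emph{Robust upper estimates for topological entropy via nonlinear constrained optimization over adapted metrics}, arXiv:2503.11150, 2025.
\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
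\bibitem{BBD} H.~Boche, Y.~B\"ock and C.~Deppe, \emph{On the semi-decidability of remote state estimation and stabilization via noisy communication channels}, arXiv:2103.14477, 2021.
\bibitem{CMP} R.~Cardona, E.~Miranda and D.~Peralta-Salas, \emph{Turing universality of the incompressible Euler equations and a conjecture of Moore}, arXiv:2104.04356, 2021.
\bibitem{DH} R.~G.~Downey and D.~R.~Hirschfeldt, \emph{Algorithmic Randomness and Complexity}, Springer, 2010.
\bibitem{GCB} D.~S.~Gra\c{c}a, M.~L.~Campagnolo and J.~Buescu, \emph{Computability with polynomial differential equations}, Adv. in Appl. Math. 40 (2008).
\bibitem{Her} M.~R.~Herman, \emph{Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2}, Comment. Math. Helv. 58 (1983).
\bibitem{Jon} J.~P.~Jones, \emph{Universal Diophantine equation}, J. Symbolic Logic 47 (1982).
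\bibitem{KHG} C.~Kawan, S.~Hafstein and P.~Giesl, \emph{A subgradient algorithm for data-rate optimization in the remote state estimation problem}, arXiv:2103.11131, 2021.
\bibitem{KPM} C.~Kawan, A.~Matveev and A.~Pogromsky, \emph{Remote state estimation problem: towards the data-rate limit along the avenue of the second Lyapunov method}, Automatica 125 (2021).
\bibitem{Koi} P.~Koiran, \emph{The topological entropy of iterated piecewise affine maps is uncomputable}, Discrete Math. Theor. Comput. Sci. 4 (2001).
\bibitem{Kor} M.~Korda, \emph{Lyapunov stability of polynomial vector fields is undecidable}, arXiv:2609.22058, 2026.
\bibitem{Lea} M.~Louzeiro, C.~Kawan, S.~Hafstein, P.~Giesl and J.~Yuan, \emph{A projected subgradient method for the computation of adapted metrics for dynamical systems}, arXiv:2202.07821, 2022.
\bibitem{MP} A.~Matveev and A.~Pogromsky, \emph{Observation of nonlinear systems via finite capacity channels, Part II: Restoration entropy and its estimates}, Automatica 103 (2019).
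\bibitem{Mor} I.~D.~Morris, \emph{Mather sets for sequences of matrices and applications to the study of joint spectral radii}, Proc. London Math. Soc. 107 (2013).
\bibitem{PG} J.~P.~Parker and D.~Goluskin, \emph{Computation of attractor dimension and maximal sums of Lyapunov exponents using polynomial optimization}, arXiv:2510.14870, 2025.
\bibitem{Ric} D.~Richardson, \emph{Some undecidable problems involving elementary functions of a real variable}, J. Symbolic Logic 33 (1968).
\bibitem{SLL} I.~O.~Shevchenko, J.~Liu and X.~Liu, \emph{Global asymptotic stability of homogeneous polynomial vector fields is undecidable}, arXiv:2610.12434, 2026.
\bibitem{Yoc} J.-C.~Yoccoz, \emph{Some questions and remarks about $\mathrm{SL}(2,\R)$ cocycles}, in Modern Dynamical Systems and Applications, Cambridge University Press, 2004.
\bibitem{ZZG} Y.~Zhao, T.~Zhao and T.~Gan, \emph{Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity}, arXiv:2612.03890, 2026.
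\end{thebibliography}

\end{document}
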